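# Multicopter control with a fast attitude loop: tilt prioritization recovers globally, skew-symmetric control can diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a complete multicopter under a common cascade. A proportional-derivative position loop, whose acceleration command may be clipped axis by axis, drives a memoryless attitude law without feedforward. Measurements are exact, torque is not limited, and the attitude loop is sufficiently fast relative to the position loop.

Attitude laws with the same linearization then give opposite outcomes. Two tilt-prioritized laws, one of them subject to an explicit gain inequality, return the vehicle to hover from every initial state, even through commanded free fall. The required separation of time scales depends on neither the initial state nor the clipping limits. In contrast, with the skew-symmetric law and its customary heading rule, the altitude oscillates with unbounded amplitude from an open set of initial states, some of them level and at rest. This occurs when the position loop is overdamped and the vertical limits are finite and admit a downward acceleration greater than gravity.

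## I. Introduction

A multicopter can push only along one body axis, so it must turn before it can correct its position. Attitude controllers are nonetheless usually compared in isolation, for a prescribed desired attitude.

The skew-symmetric law of [2] is almost globally stabilizing, which is the most that continuous feedback can achieve [4]. It converges slowly near errors of $180^\circ$ [5], and discontinuous laws based on the rotation vector avoid this [6], [7]. Mueller [1] argued that this lingering is a safety concern. Building on [3], he proposed a law that prioritizes the thrust direction, proved its stability at the attitude level, and flew it in a simple cascade. Two questions remain. Does the whole vehicle recover? And does lingering matter, given that the attitude states which linger forever have measure zero?

Existing guarantees for the whole vehicle do not answer these questions. Time-scale separation is studied in [8], and position convergence is deduced from attitude tracking in [2], [9]. The global designs [10]–[12] use hybrid logic and attitude feedforward, and keep the commanded thrust away from zero. Willebeek-LeMair and Woolsey [13] document how this free-fall singularity is usually excluded, and redesign the controller to obtain practical tracking through it.

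We answer both questions for the cascade of [1], with optional clipping of its acceleration command, a sufficiently fast attitude loop, exact measurements and unlimited torque.

1. **The position loop can make lingering recur forever** (Theorem 1). Suppose it is overdamped and its finite vertical limits admit inverted flight. With the skew-symmetric law and the heading rule of [2], hover is then not even almost globally attractive. Each altitude swing aligns the vehicle more exactly with the vertical. The next flip therefore comes later, and the next swing is larger.
2. **Tilt prioritization gives global recovery** (Theorem 2). This holds for the law of [3] with any positive attitude gains, and for the law of [1] under an inequality that the gains simulated in [1] satisfy.

To our knowledge, the second result is the first global guarantee for this cascade that needs no memory, no feedforward and no exclusion of free fall. Its proof uses Lyapunov cross terms as in [6] and a Lur'e-type function [16]. The mechanism of the first result resembles an attracting heteroclinic cycle [14].

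Section II gives the model and Section III the controllers. Section IV contains the two theorems and their proofs, and Section V concludes.

## II. Problem formulation

### A. Dynamics

Let $p$ be the position relative to the set point, $R\in\mathrm{SO}(3)$ the attitude and $\omega$ the body angular velocity. The vector $e_3$ points upward, $g>0$, and $S(\omega)y=\omega\times y$. As in [1], the inputs are the mass-normalized thrust $f\ge0$ and the angular acceleration $\alpha$:

$$\ddot p=fb-ge_3,\qquad b=Re_3,\qquad \dot R=RS(\omega),\qquad \dot\omega=\alpha. \tag{1}$$

### B. Control problem

The position loop has natural frequency $\epsilon>0$ and damping ratio $\zeta>0$. Define

$$x=\epsilon^2p,\qquad v=\epsilon\dot p,\qquad u=-x-2\zeta v .$$

The acceleration command $a$ is obtained by clipping each $u_i$ to $[a_i^-,a_i^+]$, where $-\infty\le a_i^-<0<a_i^+\le\infty$. Infinite limits give the cascade of [1]. The thrust and desired attitude are

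$$F=a+ge_3,\qquad f=|F|,\qquad b_d=F/|F|,\qquad R_{\rm des}=\mathcal R(b_d). \tag{2}$$

The *heading rule* $\mathcal R$ satisfies $\mathcal R(b_d)e_3=b_d$ and $\mathcal R(e_3)=I$, and is smooth near $e_3$. Two examples are the *smallest rotation* taking $e_3$ to $b_d$, used in [1], and the *fixed-heading rule* of [2], whose second column is $b_d\times e_1/|b_d\times e_1|$.

With the thrust error $w=|F|(b-b_d)$, the translational dynamics are

$$\dot x=\epsilon v,\qquad \dot v=\epsilon(a+w). \tag{3}$$

We fix the attitude gains and take $\epsilon$ small. After rescaling time and length, this is the same as fixing the position gains and speeding up the attitude loop. The distance from hover is measured by

$$\mathcal E=|p|+|\dot p|+\|R-I\|+|\omega| .$$

## III. Controllers

Let $\rho_e\in[0,\pi]$ and $n_e$ be the angle and axis of $R_e=R_{\rm des}^TR$. Following [1], write $R_e=R_yR_r$. Here $R_r$ is a rotation by the tilt error $\rho=\angle(b,b_d)$ about an axis $n_r\perp e_3$, and $R_y$ is a rotation by $\psi\in[-\pi,\pi]$ about $e_3$.

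All gains are positive, with $K_R=\mathrm{diag}(k_r,k_r,k_y)$ and $K_\omega=\mathrm{diag}(d_r,d_r,d_y)$. The three laws below agree to first order.

### A. Skew-symmetric control

The feedback of [2] is smooth, and its attitude term vanishes at every half turn:

$$\alpha=-K_\omega\omega-K_R\sin\rho_e\,n_e. \tag{4}$$

### B. Quaternion-based tilt-prioritized control

The law of [3], in the form given in [1], is

$$\alpha=-K_\omega\omega-2k_r\sin\tfrac\rho2\,n_r-2k_y\sin\tfrac\psi2\,e_3. \tag{5}$$

### C. Proportional tilt-prioritized control

The law proposed in [1] is

$$\alpha=-K_\omega\omega-k_y\rho_en_e-(k_r-k_y)\rho\,n_r. \tag{6}$$

For this law we require enough priority on tilt:

$$(k_r-k_y)\,d_r^2>\frac{\pi^2k_y^2}{4}\Bigl(1+\frac{2d_r}{d_y}\Bigr). \tag{7}$$

The simulation gains of [1] are $k_r=4$, $k_y=1$, $d_r=2\sqrt2$ and $d_y=\sqrt2$. For these, (7) reads $24>5\pi^2/4$ and holds.

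### D. Closed-loop motions

A *solution* is a locally absolutely continuous trajectory satisfying the equations at almost all times. Where $F=0$ or the heading rule is undefined, any $R_{\rm des}$ with $|F|R_{\rm des}e_3=F$ may be used, and $b_d:=R_{\rm des}e_3$. At a discontinuity, an attitude law may take any limit of its nearby values.

A *motion* is a solution or a locally uniform limit of solutions. We do not admit arbitrary Filippov averages, which would let the vehicle balance at $180^\circ$ with zero torque.

For both named heading rules, a motion starts from every state. To see this, note that the vector field has linear growth and is locally Lipschitz outside a closed null set $\mathcal Z$. Cut off the bounded attitude term within distance $1/n$ of $\mathcal Z$. That term does not depend on $\omega$, so the approximating fields have uniformly bounded divergence.

Choose a lower semicontinuous, locally integrable function $\Theta\ge0$ that is infinite on $\mathcal Z$. For each $T$, the integral $\int_0^T\Theta\,dt$ along the approximations, averaged over a ball of initial states, is bounded uniformly in $n$. Apply Fatou's lemma to a weighted sum over integer $T$, and then the Arzelà–Ascoli theorem. For almost every initial state this gives a limit spending zero time in $\mathcal Z$, which is a solution. Limits of these solutions start from all remaining states.

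## IV. Performance

### A. Divergence with the skew-symmetric controller

**Theorem 1.** *Use the law (4), with any positive gains, and the fixed-heading rule. Suppose that*

$$\zeta>1,\qquad a_3^+<\infty,\qquad -\infty<a_3^-<-g .$$

*For every sufficiently small $\epsilon$, hover is locally exponentially stable and the following holds. For every sufficiently small $q\neq0$ and all sufficiently large $L$ (depending on $q$), every motion starting in some neighborhood of*

$$p=(0,q,-L),\qquad \dot p=0,\qquad R=I,\qquad \omega=0 \tag{8}$$

*satisfies*

$$\liminf_{t\to\infty}\frac{p_3(t)}{t^2}<0<\limsup_{t\to\infty}\frac{p_3(t)}{t^2}.$$

*These motions never meet $F=0$ or a singularity of the heading rule.*

The motion from (8) itself stays in the $(e_2,e_3)$ plane, where the two named heading rules agree. It is therefore also a motion under the smallest-rotation rule.

The proof uses two standard facts about an equilibrium $Y$ of a locally Lipschitz field that is smooth near $Y$. Both follow from variation of constants, since the nonlinear remainder is quadratic.

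**(F1)** Suppose $-\mu<0$ is a semisimple eigenvalue and all other eigenvalues have smaller real part. Then $\xi(y_0)=\lim_{t\to\infty}e^{\mu t}(y(t)-Y)$ exists locally uniformly on the basin of $Y$ and lies in the eigenspace. Near $Y$, it equals the spectral projection of $y_0-Y$ up to $O(|y_0-Y|^2)$.

**(F2)** Suppose $\lambda>0$ is a simple eigenvalue and all other eigenvalues have smaller real part. Let $\ell$ and $r$ be left and right eigenvectors with $\ell(r)=1$. There are unique solutions $\Gamma^\pm(t)=Y\pm e^{\lambda t}r+O(e^{2\lambda t})$ as $t\to-\infty$, and they depend continuously on parameters. Assume they exist up to time $0$. Let $y_0\to Y$ with $0<|y_0-Y|\le C|\ell(y_0-Y)|$, and put $\tau=-\lambda^{-1}\log|\ell(y_0-Y)|$. Then $y(\tau)$ approaches $\{\Gamma^+(0),\Gamma^-(0)\}$, and $|y(t)-Y|=O(e^{\lambda(t-\tau)})$ on $[0,\tau]$.

*Proof of Theorem 1.*

**1) The saturated systems.** For $s\in\{+,-\}$, put $A_s=|a_3^s|$ and $f_s=A_s+sg>0$. While the vertical command is at its limit $a_3^s$, we have $F_3=sf_s$. The state

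$$y=(x_1,x_2,v_1,v_2,R,\omega)$$

then obeys an autonomous, locally Lipschitz system $G_s$. Let $Y_+$ and $Y_-$ be the states with $R=I$ and $R=\mathrm{diag}(1,-1,-1)$ respectively, and all other entries zero. Both are equilibria of both systems.

At these equilibria the linearization splits into roll, pitch and yaw blocks. With $\beta=b_2$, the roll block of $G_s$ is

$$\dot x_2=\epsilon v_2,\qquad \dot v_2=\epsilon f_s\beta,\qquad \ddot\beta+d_r\dot\beta\pm k_r\beta=k_ru_2/f_s, \tag{9}$$

with the plus sign at $Y_s$ and the minus sign at $Y_{-s}$. Its characteristic polynomial is

$$\sigma^2(\sigma^2+d_r\sigma\pm k_r)+k_r(2\zeta\epsilon\sigma+\epsilon^2). \tag{10}$$

At $Y_s$, the pitch block is the same as the roll block, and the yaw block has polynomial $\sigma^2+d_y\sigma+k_y$. The two small roots of (10) are $\epsilon(-\zeta\pm\sqrt{\zeta^2-1})+O(\epsilon^2)$. Hence (F1) applies for small $\epsilon$, with

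$$\mu=\epsilon\bigl(\zeta-\sqrt{\zeta^2-1}\bigr)+O(\epsilon^2).$$

The linearization at hover consists of these blocks and a stable vertical block, which proves local exponential stability.

At $Y_{-s}$, the attitude term of (4) acts, to first order, only about the roll axis. The pitch and yaw blocks thus have eigenvalues in $\{0,-d_r,-d_y\}$. Hence (F2) applies, with $\lambda$ tending to the positive root of $\sigma^2+d_r\sigma-k_r$ as $\epsilon\to0$. Substitution in (9) shows that a left eigenvector is

$$\ell_s=\dot\beta+(\lambda+d_r)\beta+\frac{k_r}{f_s\lambda}\Bigl(u_2-\frac{\epsilon v_2}{\lambda}\Bigr).$$

The roll eigenvector of $G_s$ at $Y_s$ for the eigenvalue $-\mu$ has

$$\beta=1,\qquad \dot\beta=-\mu,\qquad v_2=-\epsilon f_s/\mu,\qquad u_2=f_s(\mu^2-d_r\mu+k_r)/k_r .$$

For small $\epsilon$, this eigenvector therefore satisfies

$$u_2>0\quad\text{and}\quad \ell_{-s}>0. \tag{11}$$

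Let $\mathcal G_s$ be the open set of states in the $G_s$-basin of $Y_s$ for which $\xi$ has a nonzero roll component.

**2) The flip.** We show that the orbits $\Gamma_s^\pm$ of $G_s$ leaving $Y_{-s}$ lie in $\mathcal G_s$. By uniqueness, they lie in the invariant subspace of motions in the $(e_2,e_3)$ plane. There, write $b=(0,\sin\theta,s\cos\theta)$ and $(x_2,v_2)=\epsilon z$. While $z$ is bounded and $\epsilon$ is small, the horizontal limits are inactive and

$$\dot z_1=\epsilon z_2,\quad \dot z_2=f_s\frac{\sin\theta}{\cos\phi},\quad \ddot\theta+d_r\dot\theta=k_r\sin(\phi-\theta),\quad \tan\phi=-\frac{\epsilon(z_1+2\zeta z_2)}{f_s}. \tag{12}$$

At $\epsilon=0$, the angle is that of a damped pendulum falling from $\theta=\pm\pi$ to $0$. Integrating its equation gives $k_r\int\sin\theta\,dt=\pm\pi d_r$, so

$$z\to z_\infty=(0,\pm\pi f_sd_r/k_r).$$

Put $\vartheta=(\theta,\dot\theta)$. Given $\kappa>0$, for all small $\epsilon$ the orbit reaches a point with $|z-z_\infty|+|\vartheta|\le\kappa$. Restart time there.

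We decouple the linear part of (12) at the origin in the usual way [15]. At $\epsilon=0$ it has a semisimple double zero eigenvalue and a Hurwitz block $D_0$. Its spectral projections are smooth in $\epsilon$. They give coordinates $z'=z+O(|\vartheta|+\epsilon|z|)$ and $\vartheta'=\vartheta+O(\epsilon|z|+\epsilon|\vartheta|)$ in which

$$\dot z'=\epsilon\bigl(B_0+O(\epsilon)\bigr)z'+n_1,\qquad \dot\vartheta'=\bigl(D_0+O(\epsilon)\bigr)\vartheta'+n_2,\qquad B_0=\begin{bmatrix}0&1\\-1&-2\zeta\end{bmatrix}.$$

The system (12) is odd, so $|n_1|+|n_2|=O\bigl((|\vartheta'|+\epsilon|z'|)^3\bigr)$.

Fix $\sigma_0>0$ below the decay rate of $D_0$, and a large $K$ independent of $\kappa$ and $\epsilon$. As long as

$$|z'|\le Ke^{-\mu t},\qquad |\vartheta'|\le K\kappa e^{-\sigma_0t}+\epsilon e^{-\mu t},$$

the nonlinear terms are $O(\kappa^3e^{-3\sigma_0t}+\epsilon^3e^{-3\mu t})$. For small $\kappa$ and $\epsilon$, variation of constants strictly improves both bounds, so they hold for all $t$. Also, $\int_0^\infty e^{\mu t}|n_1|\,dt=O(\kappa^3+\epsilon^2)$.

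Consequently $e^{\mu t}z'$ converges, and its limit is within $O(\kappa+\epsilon)$ of the spectral projection of $z_\infty$ on the slow eigenvector of $B_0$. This projection is nonzero, because $(0,1)$ is not an eigenvector of $B_0$. Thus $\Gamma_s^\pm\subset\mathcal G_s$.

Now fix $\epsilon$ so small that, in addition,

$$6\mu(f_++f_-+g)<\lambda\min(A_+,A_-). \tag{13}$$

The $y$-part of (8) lies in $\mathcal G_+$ for small $q\ne0$. This follows from (F1), since the left eigenvector of (9) for $-\mu$, normalized to have $\dot\beta$-coefficient one, has $x_2$-coefficient $k_r/(f_+\mu)\ne0$.

Choose compact sets $\mathcal K_s\subset\mathcal G_s$ containing $\Gamma_s^\pm(0)$ in their interiors. Let the interior of $\mathcal K_+$ also contain the $y$-part of (8). Constants below may depend on these sets and on $\epsilon$.

**3) The swing.** For the current sign $s$, define

$$U=su_3,\qquad V=-sv_3,\qquad Z^2=V^2+2A_sU .$$

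The command is at its limit when $U\ge A_s$. We have

$$\dot U=\epsilon V+2\zeta\dot V,\qquad \tfrac{d}{dt}Z^2=2V(\dot V+\epsilon A_s)+4\zeta A_s\dot V. \tag{14}$$

Call a state an *entry state* if

$$y\in\mathcal K_s,\qquad U>A_s,\qquad V>-1,\qquad Z>Z_*,$$

where $Z_*$ will be taken large. For large $L$, a neighborhood of (8) consists of entry states.

Start from an entry state with values $U_0,V_0,Z_0$. Let $T$ be the first time at which $U=A_s$. Until then, (F1) gives $\dot V=-\epsilon A_s+O(e^{-\mu t})$, and so

$$V=V_0-\epsilon A_st+O(1),\qquad U=U_0+\epsilon V_0t-\tfrac12\epsilon^2A_st^2+O(t).$$

Thus $T$ is finite, and $U(T)<U_0$ gives $V_0\le\frac12\epsilon A_sT+O(1)$. By (14), $Z(T)^2=Z_0^2+O(1+T)$, which forces $T\to\infty$ as $Z_0\to\infty$. The return speed $V_1=-V(T)$ therefore satisfies

$$\tfrac12\epsilon A_sT-O(1)\le V_1\le\epsilon A_sT+O(1),\qquad V_1=Z_0+O(1). \tag{15}$$

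Put $\delta=e^{-\mu T}$. Uniformly over entry states as $Z_0\to\infty$,

$$y(T)-Y_s=\delta\,(\xi+o(1)),$$

where $\xi$ is bounded and its roll component is bounded away from zero.

**4) The command reverses.** Next, $u_3$ crosses between its limits at speed $\epsilon V_1+O(1)$, which takes time $O(1/V_1)$.

Suppose the horizontal states and $R$ stay within $O(\delta)$ of their values at $Y_s$. The attitude term of (4) vanishes both at the identity and at half turns, so it is $O(\min(1,\delta/|F_3|))$. By (15), its integral over the crossing is

$$O\bigl(\delta\log(1/\delta)/V_1\bigr)=O(\delta).$$

Hence $\omega=O(\delta)$, and the horizontal states and $R$ change by only $O(\delta/V_1)$. This justifies the supposition by continuation. It also shows, by (11), that $u_2$ keeps its nonzero sign. In particular $F_2\ne0$, so no singularity is met.

For $|F_3|\ge\delta$, the expansion leading to (9) gives, on both sides of $F_3=0$,

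$$\ddot\beta=k_ru_2/|F_3|+O(\delta+\delta^2/F_3^2).$$

The remainder integrates to $O(\delta/V_1)$. So does the bounded acceleration during the time when $|F_3|<\delta$. At the end of the crossing, therefore,

$$\ell_{-s}(y-Y_s)=\delta\,\ell_{-s}(\xi)+k_r\int_{|F_3|\ge\delta}\frac{u_2}{|F_3|}\,dt+o(\delta).$$

By (11), the first two terms have the same sign. Thus both $|\ell_{-s}(y-Y_s)|$ and $|y-Y_s|$ lie between positive constant multiples of $\delta$.

**5) The vehicle lingers.** The system is now $G_{-s}$, and we redefine $U,V,Z$ with the sign $-s$. Initially $U=A_{-s}$ and $V=V_1+o(1)$. Provided the command stays saturated, (F2) brings $y$ into $\mathcal K_{-s}$ after a time

$$\tau=\mu T/\lambda+O(1).$$

During most of this time the thrust still points the old way:

$$\dot V=\epsilon(2f_{-s}-A_{-s})+O(e^{\lambda(t-\tau)}).$$

By (13) and (15), $V$ changes by at most $V_1/3+O(1)$. Hence $V_1/2\le V\le2V_1$ and $\dot U>0$, so the command does stay saturated. Integrating (14) gives

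$$Z(\tau)^2\ge V_1^2+2\epsilon f_{-s}V_1\tau-O(V_1).$$

By (15), $\tau$ is at least a positive constant times $V_1$. Thus there is $\gamma>0$ such that $Z(\tau)\ge(1+\gamma)Z_0$ when $Z_*$ is large. The vehicle has reached an entry state of the opposite sign.

**6) Iteration.** The successive entry values $Z_n$ grow at least geometrically. Cycle $n$ lasts $O(Z_n)$, so it also ends by time $O(Z_n)$. In each swing after the first, $V$ passes through zero, and at that instant

$$-sx_3=U=\frac{Z_n^2+O(Z_n)}{2A_s}.$$

Since $s$ alternates, the theorem follows. ∎

### B. Global recovery with tilt prioritization

**Theorem 2.** *Use the law (5) with any positive gains, or the law (6) with gains satisfying (7). There is $\epsilon_0>0$, depending only on $\zeta$ and the attitude gains, such that the following holds for every $\epsilon\le\epsilon_0$, all clipping limits and every heading rule. For each $r>0$ there are $C_r,\lambda_r>0$ such that every motion with $\mathcal E(0)\le r$ satisfies*

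$$\mathcal E(t)\le C_r\,\mathcal E(0)\,e^{-\lambda_rt}\qquad(t\ge0).$$

*In particular, hover is uniformly globally asymptotically stable. Without clipping, $\lambda_r$ can be chosen independently of $r$.*

The proof bounds the integral of the thrust error by the total variation of $F$, and conversely. The first bound is false for arbitrary commands, since a tiny, rapid dither can balance the vehicle upside down. Step 4 shows that the position loop cannot produce such a dither.

*Proof.* It suffices to treat solutions, since the estimate passes to limits. In Steps 1–6, constants $C$ depend only on $\zeta$ and the attitude gains, and $\epsilon\le1$.

**1) Tilt dynamics.** Put $\eta=\dot b=R(\omega\times e_3)$ and $\nu=R(n_r\times e_3)$. The latter is the unit tangent at $b$ pointing away from $b_d$. Let $D\eta$ be the part of $\dot\eta$ tangent to the sphere. Then $D\eta=R(\alpha\times e_3)+\omega_3\,b\times\eta$.

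Multiplying the quaternions of $R_y$ and $R_r$ gives

$$\rho_en_e=\frac{\rho_e}{\sin(\rho_e/2)}\Bigl[\sin\tfrac\rho2\bigl(\cos\tfrac\psi2\,n_r+\sin\tfrac\psi2\,e_3\times n_r\bigr)+\cos\tfrac\rho2\sin\tfrac\psi2\,e_3\Bigr], \tag{16}$$

where the prefactor lies in $[2,\pi]$. Whatever the heading, both laws therefore give

$$D\eta=-d_r\eta-\varphi(\rho)\nu-h+\omega_3\,b\times\eta,\qquad \varphi(\rho)\ge k\rho,\quad |h|\le m\rho,\quad h\cdot\nu\ge0, \tag{17}$$

with the following data.

| Law | $\varphi(\rho)$ | $k$ | $m$ |
|---|---|---|---|
| (5) | $2k_r\sin(\rho/2)$ | $2k_r/\pi$ | $0$ |
| (6) | $(k_r-k_y)\rho$ | $k_r-k_y$ | $\pi k_y/2$ |

There are $\Omega>\pi k_y/d_y$ and $c\in(0,d_r)$ such that

$$(m+c\Omega)^2<4ck(d_r-c). \tag{18}$$

For (5), any small $c$ works. For (6), inequality (7) gives $kd_r^2>m^2+m\Omega d_r$ when $\Omega$ is close to $\pi k_y/d_y$. Then $c=m/\sqrt{\Omega^2+4k}$ works.

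Both laws also satisfy $|\dot\omega_3+d_y\omega_3|\le\pi k_y$. Hence the set

$$\mathcal B=\{|\omega_3|\le\Omega,\ |\eta|\le1+(\varphi(\pi)+m\pi)/d_r\}$$

is forward invariant, and is reached in a time bounded in terms of $|\omega(0)|$. Until Step 7 we assume that the solution starts in $\mathcal B$.

Define

$$N=\sqrt{\rho^2+|\eta|^2},\qquad E=\tfrac12|\eta|^2+\int_0^\rho\varphi+\tfrac12cd_r\rho^2,\qquad Q=|\eta|^2+\rho\,\nu\cdot D\eta .$$

Where $F\ne0$, we have $|\dot\rho-\nu\cdot\eta|\le|\dot b_d|$ almost everywhere. By (17) and (18), for some $c_1>0$,

$$\begin{aligned}\dot E+cQ&\le-(d_r-c)|\eta|^2-ck\rho^2+(m+c\Omega)\rho|\eta|+C\rho|\dot b_d|\\&\le-c_1N^2+C\rho|\dot b_d|.\end{aligned} \tag{19}$$

**2) Small tilt errors.** For $\rho\le\pi/2$, the vector $\rho\nu$ is smooth in $(b,b_d)$. Its covariant derivative in $b$ has eigenvalues $1$ and $\rho\cot\rho\le1$. Thus

$$\tfrac d{dt}(\rho\,\nu\cdot\eta)\le Q+C|\eta||\dot b_d|.$$

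The function $H=E+c\rho\,\nu\cdot\eta$ is comparable to $N^2$, since $c<d_r$. By (19), $\frac d{dt}\sqrt H\le-c_2\sqrt H+C|\dot b_d|$ for some $c_2>0$.

Consequently there is $r_0>0$ with the following property. If $F\neq0$ on $[t_1,t]$ and $N(t_1)+\int_{t_1}^t|\dot b_d|\le r_0$, then

$$N(t)\le Ce^{-c_2(t-t_1)}N(t_1)+C\int_{t_1}^t|\dot b_d| . \tag{20}$$

**3) Large tilt errors.** Let $T_1\ge1$ and $0<\theta\le1$. Call an interval $I$ of length $T_1$ *calm* if, for some $F_0>0$:

- $F_0/2\le|F|\le2F_0$ on $I$; and
- for each axis, either $a_i$ is constant on $I$, or $|\dot u_i|+|\ddot u_i|\le\theta F_0$ almost everywhere on $I$.

We claim that on a calm interval

$$\int_IQ\,dt\ge-C-C\theta T_1, \tag{21}$$

with $C$ independent of $T_1$ and $\theta$.

Clipping is a difference of two convex functions with slopes in $[0,1]$. For a smooth function $j$ of this kind, $(j\circ u_i)''\ge-|\ddot u_i|$, and hence

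$$\int_I|(j\circ u_i)''|\le2\sup_I|\dot u_i|+2\int_I|\ddot u_i| .$$

Mollify the clipping on the nonconstant axes. This gives directions $b_d^n\to b_d$, with Lipschitz derivatives, such that

$$|\dot b_d^n|\le C\theta,\qquad \int_I|\ddot b_d^n|\le C\theta T_1 .$$

Define $\rho_n$ and $\nu_n$ using $b_d^n$. Vary a minimizing arc from $b_d^n$ to $b$ by interpolating the endpoint displacements linearly in a parallel frame. The energy of the varied arc bounds $\frac12\rho_n^2$ from above, so this function is semiconcave in time. Since the sphere has positive curvature, the second variation formula [18, Ch. 9] gives, in the sense of distributions,

$$\tfrac{d^2}{dt^2}\tfrac12\rho_n^2\le(|\eta|+|\dot b_d^n|)^2+\rho_n\nu_n\cdot D\eta+\pi|\ddot b_d^n| .$$

The integral of the left side is at least $-C$, because $\rho_n\dot\rho_n$ is bounded.

Where $\rho<\pi$, we have $\rho_n\nu_n\to\rho\nu$. Split the set $\{\rho=\pi\}$ according to which limits are active. On each piece, $b=-b_d$ coincides with a locally $C^{1,1}$ curve whose acceleration there is at most $C\theta$. Hence $|D\eta|\le C\theta$ almost everywhere on this set. Letting $n\to\infty$ proves (21).

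Integrating (19) now gives $c_1\int_IN^2\le C+C\theta T_1$. Fix $T_1$ large and $\theta$ small, so that

$$\min_IN\le r_0/2\quad\text{on every calm interval.} \tag{22}$$

**4) Calm intervals occur.** We claim that the following holds for a small fixed $\theta_0\le\min(1/2,r_0/4)$ and all small $\epsilon$. If

$$F_0=|F(t_0)|>0,\qquad \int_{t_0}^{t_0+37T_1}|\dot F|\le\theta_0F_0,$$

then $[t_0,t_0+37T_1]$ contains a calm interval.

By (1),

$$\ddot u=\epsilon^2ge_3-\epsilon^2|F|b-2\zeta\epsilon\tfrac d{dt}(|F|b).$$

Write $u=\Pi+\tilde u$, where $\ddot\Pi=\epsilon^2ge_3$ and $\tilde u$ and its derivative vanish at $t_0$. Then $\Pi$ is a polynomial of degree at most two, and

$$|\ddot{\tilde u}|\le C\epsilon(F_0+|\dot F|),\qquad |\tilde u|+|\dot{\tilde u}|\le C\epsilon F_0. \tag{23}$$

Consider the polynomials $\Pi_i-a_i^\pm$ for the finite limits. Those not identically zero have at most twelve complex roots in total. Divide the window into 37 intervals of length $T_1$. Each root is at distance less than $T_1$ from at most three of them. Some interval $I$ is therefore at distance at least $T_1$ from every root. Factoring the polynomials shows that, on $I$,

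$$|\dot\Pi_i|+|\ddot\Pi_i|\le4\,|\Pi_i-a_i^\pm| . \tag{24}$$

For each axis there are three cases.

- If $u_i$ stays beyond a limit on $I$, then $a_i$ is constant.
- If $u_i$ equals a limit somewhere in $I$, then (23) and (24) give $|\dot\Pi_i|+|\ddot\Pi_i|\le C\epsilon F_0$ at that time, and hence throughout $I$.
- If $u_i$ stays strictly between its limits, then $\int_I|\dot\Pi_i|\le(\theta_0+C\epsilon)F_0$. Since $\dot\Pi_i$ is affine, $|\dot\Pi_i|+|\ddot\Pi_i|\le C(\theta_0+\epsilon)F_0$.

In the last two cases $|\dot u_i|\le C(\theta_0+\epsilon)F_0$. The same bound follows for $|\dot F|$, and then, by (23), for $|\ddot u_i|$. This proves the claim.

**5) Gain of the attitude loop.** Put $W=|F|N$. This function is locally Lipschitz in the state, including at $F=0$, and $|w|\le W$. From (17) and $|F||\dot b_d|\le|\dot F|$,

$$\dot W\le C(W+|\dot F|). \tag{25}$$

Choose $T=37T_1+T_2$ so that the factor $Ce^{-c_2T_2}$ in (20) is at most $1/4$. For any $t_0$, put $F_0=|F(t_0)|$ and $\Delta=\int_{t_0}^{t_0+T}|\dot F|$. We show that

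$$W(t_0+T)\le\tfrac12W(t_0)+C\Delta. \tag{26}$$

If $\Delta\ge\theta_0F_0$, then $|F|\le C\Delta$ throughout the window, and (26) holds because $N$ is bounded. This case includes every passage through free fall.

Otherwise, let $t_1$ minimize $N$ on $[t_0,t_0+37T_1]$. Step 4 and (22) give $N(t_1)\le\min(N(t_0),r_0/2)$. Moreover $\int|\dot b_d|\le2\Delta/F_0\le r_0/2$. Applying (20) from $t_1$ and using $|F|\le2F_0$ proves (26).

Sum (26) over consecutive windows, and use (25) within each window. The result is

$$W(t)+\int_0^tW\le C_1\Bigl(W(0)+\int_0^t|\dot F|\Bigr), \tag{27}$$

where $C_1$ is independent of $\epsilon$, the limits and the heading rule.

**6) Gain of the position loop.** Consider one axis and omit its index. Let $\chi=1$ when $u$ is strictly between its limits, and $\chi=0$ otherwise. Define

$$z=-v-2\zeta a,\qquad \Phi(u)=\int_0^u\mathrm{clip}(u')\,du',\qquad J=\sqrt{2\Phi(u)+\tfrac12v^2+\tfrac12z^2}.$$

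Since $a^2\le2\Phi(u)$, each of $|a|,|v|,|z|$ is at most $\sqrt2J$. Using $\dot u=\epsilon(z-2\zeta w)$ and $\dot a=\chi\dot u$, we find

$$\tfrac d{dt}J^2=-2\zeta\epsilon(a^2+\chi z^2)+\epsilon w\,(v-z-4\zeta a+4\zeta^2\chi z).$$

Therefore

$$\dot J\le-\zeta\epsilon\,\frac{a^2+\chi z^2}{J}+C\epsilon|w|,\qquad |\dot a|\le C\epsilon(\chi J+|w|),$$

where quotients are read as zero when $J=0$.

When $\chi=1$ we have $J^2\le C(a^2+z^2)$. The dissipation term thus controls both $\chi J$ and $a^2/J$. Integrating and summing over the axes, with $J_\Sigma=\sum_iJ_i$, gives

$$J_\Sigma(t)+\int_0^t|\dot F|+\epsilon\sum_i\int_0^t\Bigl(\chi_iJ_i+\frac{a_i^2}{J_i}\Bigr)\le C_2\Bigl(J_\Sigma(0)+\epsilon\int_0^tW\Bigr), \tag{28}$$

where $C_2$ depends only on $\zeta$.

**7) Closing the loop.** Choose $\epsilon_0$ small enough for Step 4, with $\epsilon_0C_1C_2\le1/2$. Put $M=J_\Sigma+W$. Combining (27) and (28), started at any time $t$, gives

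$$\sup_{t'\ge t}M(t')+\int_t^\infty W+\epsilon\sum_i\int_t^\infty\Bigl(\chi_iJ_i+\frac{a_i^2}{J_i}\Bigr)\le CM(t). \tag{29}$$

Let $\underline a\in(0,\infty]$ be the smallest magnitude of a limit. If $\chi_i=0$, then $|a_i|\ge\underline a$, while always $J_i\le CM(0)$. Hence (29) implies

$$\int_t^\infty M\le KM(t),\qquad K=\frac C\epsilon\Bigl(1+\frac{M(0)^2}{\underline a^2}\Bigr).$$

Within a time $2CK$ after $t$, the value of $M$ thus falls to $M(t)/(2C)$. By (29), it stays at most $M(t)/2$ thereafter. Iterating, for some $c_3>0$ we obtain

$$M(t)\le CM(0)\exp\Bigl(-\frac{c_3\,\epsilon t}{1+M(0)^2/\underline a^2}\Bigr). \tag{30}$$

From here on, constants may depend on all system parameters. The function $J_\Sigma$ is radially unbounded in $(p,\dot p)$ and comparable to $|p|+|\dot p|$ on bounded sets. Also $gN\le W+|a|N\le CM$. Thus (30) controls position, velocity, tilt and tilt rate.

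Before $\mathcal B$ is reached, (25) holds with a constant depending on $|\omega(0)|$, and $|\dot F|+\dot J_\Sigma\le CM$. This initial phase multiplies $M$ by a factor bounded in terms of $|\omega(0)|$.

**8) Heading.** Once $M$ is small, clipping is inactive and $R_{\rm des}$ is a smooth function of $u$, with $|\dot u|+|\ddot u|=O(M)$.

Regard $\psi$ as a point on the circle. Its derivative equals the third component of the angular velocity of $R_e$, plus the other two components multiplied by smooth coefficients that vanish at zero tilt. Differentiating again and using (16) gives

$$\ddot\psi+d_y\dot\psi+\varphi_y(\psi)=O(M),$$

where $\varphi_y(\psi)=2k_y\sin(\psi/2)$ for (5) and $\varphi_y(\psi)=k_y\psi$ for (6).

Since $\varphi_y(\pm\pi)\ne0$, the times with $|\psi|=\pi$ form a null set. Moreover $\psi^2$ is semiconcave on the circle, so the singular part of $\frac d{dt}(\psi\dot\psi)$ is nonpositive. The function

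$$H_y=\tfrac12\dot\psi^2+\int_0^\psi\varphi_y+\tfrac12d_y\psi\dot\psi+\tfrac14d_y^2\psi^2$$

is comparable to $\psi^2+\dot\psi^2$. For some $c_4>0$ it satisfies, in the sense of distributions,

$$\dot H_y\le-\tfrac12d_y\bigl(\dot\psi^2+\psi\varphi_y(\psi)\bigr)+CM\sqrt{H_y}\le-c_4H_y+CM^2 .$$

For small $\mathcal E(0)$, this estimate holds from the start. For $\mathcal E(0)\le r$, it holds after a time bounded in terms of $r$. Together with (30), it proves the stated bound. When $\underline a=\infty$, neither decay rate depends on $r$. ∎

## V. Discussion and conclusion

Take the attitude gains simulated in [1], the fixed-heading rule, a sufficiently slow overdamped position loop, and vertical limits as in Theorem 1. The laws (4), (5) and (6) then give the same linearization at hover. The last two recover from every state, whereas the first diverges after a sufficiently large climb command from level flight.

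The two proofs locate the difference. With tilt prioritization, the integrated thrust error is bounded by a constant times the variation of the command, as in (27). With the skew-symmetric law, the delay at a reversal grows in proportion to the preceding swing. Almost global attitude stability does not prevent this, because the position loop itself steers the vehicle toward the exceptional attitudes.

Some separation of time scales is necessary, since (10) shows that hover is not exponentially stable when $2\zeta\epsilon\ge d_r$. We have not computed the best $\epsilon_0$ or the smallest diverging climb, and we report no experiments.

Both theorems concern exact measurements and unlimited torque. Noise can shorten the lingering in Theorem 1, and adversarial noise can hold a memoryless discontinuous law near $180^\circ$ [17]. The unprioritized rotation-vector law is covered by neither theorem. Within this model, the results establish for the whole vehicle the preference for tilt-prioritized over skew-symmetric control that [1] argued at the attitude level.
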